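# The optimal upper bound for the lattice programming gap with a prescribed quotient group

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Lambda\subsetneq\mathbb Z^d$ be a full-dimensional lattice and let $\mathbf l\in\mathbb Q^d_{>0}$. Aliev proved that the lattice programming gap is at most $(\det(\Lambda)-1)\|\mathbf l\|_\infty$. We find the smallest factor that can replace $\det(\Lambda)-1$ when the group $\mathbb Z^d/\Lambda$ and the number of distinct nonzero classes of the unit vectors modulo $\Lambda$ are prescribed. To do so, we determine, for every finite abelian group and every $h\ge1$, the largest size of a generating set whose Cayley digraph has diameter greater than $h$. This solves a problem of Klopsch and Lev.

**Keywords:** group relaxations; lattice programming gap; Cayley digraphs; sumsets; compressions

**AMS Subject Classification:** 90C10; 11B13; 11P70; 20K01

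## 1. Introduction and statement of results

Let $\Lambda\subset\mathbb Z^d$ be a $d$-dimensional lattice with determinant $D\ge2$, and let $\mathbf l\in\mathbb Q^d_{>0}$. Each $\mathbf r\in\mathbb Z^d$ gives an instance of Gomory's group problem [8], with optimal value
$$m(\Lambda,\mathbf l,\mathbf r)=\min\{\mathbf l\cdot\mathbf x:\ \mathbf x-\mathbf r\in\Lambda,\ \mathbf x\in\mathbb Z^d_{\ge0}\}.$$
The *lattice programming gap* of Hoşten and Sturmfels [11] is
$$\operatorname{gap}(\Lambda,\mathbf l)=\max_{\mathbf r\in\mathbb Z^d}m(\Lambda,\mathbf l,\mathbf r).$$
Improving his estimate from [1], Aliev [2, Theorem 1.1] showed that
$$\operatorname{gap}(\Lambda,\mathbf l)\le(D-1)\|\mathbf l\|_\infty.\tag{1.1}$$

Stronger bounds involve two further parameters. The first is the quotient group
$$G=\mathbb Z^d/\Lambda\cong\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_\kappa},\qquad 2\le n_\kappa\mid\dots\mid n_2\mid n_1,$$
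which has order $D$, rank $\kappa$ and exponent $n_1$. We put $n_i=1$ for $i>\kappa$. The second is the number $\nu=\nu(\Lambda)$ of distinct nonzero classes of the unit vectors $\mathbf e_1,\dots,\mathbf e_d$ in $G$. Thus $\kappa\le\nu\le D-1$, and $\nu=d$ unless $\Lambda$ contains some $\mathbf e_i$ or some $\mathbf e_i-\mathbf e_j$ with $i\ne j$.

The results of Klopsch and Lev [13, Theorems 2.1 and 2.9] on diameters of abelian groups imply
$$\frac{\operatorname{gap}(\Lambda,\mathbf l)}{\|\mathbf l\|_\infty}\le\sum_{i=1}^\kappa(n_i-1),\qquad \frac{\operatorname{gap}(\Lambda,\mathbf l)}{\|\mathbf l\|_\infty}\le\max\Big\{3,\ \frac{2D}{\nu+1}-1\Big\}.\tag{1.2}$$
The optimal bound in terms of $G$ and $\nu$ is governed by their invariant $\mathbf s^+_\rho(G)$, the largest size of a generating set of $G$ whose Cayley digraph has diameter at least $\rho$ (Problem P2 in [13]). They computed it for cyclic groups, for $\rho\le4$ and for $\rho=\sum(n_i-1)$. Lev [14] settled the groups of exponent two, and Bajnok [3], [4, Section E.1.2] gave a general lower bound. For $\rho\ge5$, Klopsch and Lev expected that finding a general formula would be "very difficult, if at all feasible" [13, Section 2.2.2].

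In this paper we obtain such a formula, and with it the optimal bound for the gap. For an integer $h\ge1$ let
$$\alpha_h(G)=\max\frac{r+c}{m_1\cdots m_r},$$
where the maximum is over all integers $r\ge1$, $m_1,\dots,m_r\ge2$ and $1\le c<m_r$ such that
$$m_i\mid n_i\quad(1\le i\le r),\qquad \sum_{i=1}^{r-1}(m_i-1)+\Big\lceil\frac{m_r-1}{c}\Big\rceil>h.\tag{1.3}$$
Let also
$$\beta_h(G)=\max\frac1{mu}\Big\lceil\frac{mu-1}{h}\Big\rceil,$$
where the maximum is over all integers $m,u\ge2$ such that
$$m\mid n_1,\qquad m\equiv1\pmod h,\qquad mu\mid D.\tag{1.4}$$
An empty maximum is $0$. In particular, $\beta_h(G)=0$ for $h\ge n_1$. Define the integers
$$s_h(G)=D\max\{\alpha_h(G),\beta_h(G)\},\qquad \Gamma(G,\nu)=\min\{h\ge1:\ s_h(G)\le\nu\}.$$

**THEOREM 1.1.** *Let $\Lambda\subsetneq\mathbb Z^d$ be a $d$-dimensional lattice, $G=\mathbb Z^d/\Lambda$ and $\nu=\nu(\Lambda)$. Then every $\mathbf l\in\mathbb Q^d_{>0}$ satisfies*
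$$\operatorname{gap}(\Lambda,\mathbf l)\le\Gamma(G,\nu)\,\|\mathbf l\|_\infty.\tag{1.5}$$
*Moreover,*
$$\Gamma(G,\nu)\le n_1\Big(1+\frac{3\log(D/(\nu+1))}{\log n_1}\Big).\tag{1.6}$$

The factor in (1.5) cannot be reduced for any feasible choice of $G$, $\nu$ and $d$. Let $\mathbf 1=(1,\dots,1)$.

**THEOREM 1.2.** *Let $G$ be an abelian group of order $D\ge2$ and rank $\kappa$, let $\kappa\le\nu\le D-1$ and let $d\ge\nu$. There is a lattice $\Lambda\subset\mathbb Z^d$ with $\mathbb Z^d/\Lambda\cong G$, $\nu(\Lambda)=\nu$ and*
$$\operatorname{gap}(\Lambda,\mathbf 1)=\Gamma(G,\nu).$$

Hence (1.5) is always at least as strong as (1.1) and (1.2). Both theorems come from the solution of the Klopsch–Lev problem. We write $hA$ for the set of sums of $h$ not necessarily distinct elements of $A$.

**THEOREM 1.3.** *Let $G$ be a nontrivial finite abelian group and let $h\ge1$. The largest size of a generating set $A\subset G$ with $0\in A$ and $hA\ne G$ is $s_h(G)$, where the value $0$ means that there is no such set. Equivalently, $\mathbf s^+_{h+1}(G)=s_h(G)$.*

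For example, let $p$ be prime and let $h=k(p-1)+j\ge p$, with $0\le j\le p-2$ and $k<\kappa$. The best choice in (1.3) is $r=k+1$, and
$$s_h(\mathbb Z_p^\kappa)=(k+1+c)\,p^{\kappa-k-1},\qquad c=\begin{cases}p-1,&j=0,\\ \lfloor(p-2)/j\rfloor,&j\ge1.\end{cases}$$
For $p=2$ this is Lev's theorem. For $G=\mathbb Z_5^{100}$ and $\nu=11\cdot5^{90}$ it gives $\Gamma(G,\nu)=38$, while the two bounds in (1.2) are $400$ and more than $10^6$.

The sets behind $\alpha_h$ are among those in Bajnok's lower bound [3]. The sets behind $\beta_h$ use lexicographic segments, as in Eliahou, Kervaire and Plagne [6]. The main work is the upper bound. It builds on the compression method of Green and Tao [9], and especially on the structure lemma of Even-Zohar and Lovett [7, Lemma 7] for $\mathbb Z_p^\kappa$; see Jing and Roy [12] for prime power exponents. To reach arbitrary groups, we compress along subgroups to which Chowla's theorem applies and allow the group itself to change.

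## 2. Sumsets and lattice programming gaps

Let $A(\Lambda)\subset G$ consist of $0$ and the classes of $\mathbf e_1,\dots,\mathbf e_d$. It is a generating set of size $\nu+1$, and the definitions give
$$\operatorname{gap}(\Lambda,\mathbf l)\le\operatorname{gap}(\Lambda,\mathbf 1)\|\mathbf l\|_\infty,\qquad \operatorname{gap}(\Lambda,\mathbf 1)=\min\{h:\ hA(\Lambda)=G\}.\tag{2.1}$$

All groups below are finite and abelian. We put $0A=\{0\}$ and $x^+=\max\{x,0\}$. By the pigeonhole principle, $X+Y=G$ whenever $X,Y\subset G$ and $|X|+|Y|>|G|$. We need three further addition theorems. The first two can be found in [15].

**LEMMA 2.1** (Chowla). *Let $X,Y\subset\mathbb Z_m$ be nonempty, and suppose that each nonzero element of $Y-Y$ generates $\mathbb Z_m$. Then $|X+Y|\ge\min\{m,|X|+|Y|-1\}$.*

**LEMMA 2.2** (Kneser). *Let $X_1,\dots,X_h\subset G$ be nonempty, let $S$ be their sum, and let $P=\{g:S+g=S\}$. The images in $G/P$ satisfy $|\bar S|\ge1+\sum(|\bar X_i|-1)$. In particular, if $S\ne G$, then*
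$$\sum_{i=1}^h(|\bar X_i|-1)\le|G/P|-2.$$

**LEMMA 2.3** (Hamidoune and Plagne [10, Theorem 2.1]; see also [5, Theorem 3.1]). *Let $A$ generate $G$, with $0\in A$ and $|A|\le|G|/2$. There is a subgroup $H$ with $|A+H|<\min\{|G|,|A|+|H|\}$ such that the image $\bar A$ of $A$ in $G/H$ is an arithmetic progression or satisfies*
$$|X+\bar A|\ge\min\{|G/H|-1,\ |X|+|\bar A|\}\quad\text{for all }X\subset G/H\text{ with }|X|\ge2.\tag{2.2}$$

To compare groups, put $t*G=\{tg:g\in G\}$, and write $R\preceq G$ if $|t*R|$ divides $|t*G|$ for all integers $t\ge1$. This relation is transitive, and it holds when $R$ is a subgroup or a quotient of $G$. It implies that the order and the exponent of $R$ divide those of $G$. For every subgroup $C$ of $G$ we also have
$$C\times G/C\preceq G.\tag{2.3}$$
Indeed, $|t*(G/C)|=|t*G|/|(t*G)\cap C|$, and $t*C$ is a subgroup of $(t*G)\cap C$.

Call a nontrivial cyclic subgroup $C$ *good* for a set $A\subset G$ if each nonzero element of $(A-A)\cap C$ generates $C$. With $m=|C|$, the *compression* of $A$ along $C$ is
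$$A^C=\{(i,y)\in\mathbb Z_m\times G/C:\ 0\le i<|A\cap y|\}.$$
Clearly $|A^C|=|A|$.

**LEMMA 2.4.** *If $C$ is good for $A$ and $hA\ne G$, then $hA^C\ne\mathbb Z_m\times G/C$.*

PROOF. Let $y$ be a coset of $C$ not contained in $hA$. Suppose that $y=y_1+\dots+y_h$, where each coset $y_i$ meets $A$. Repeated use of Lemma 2.1 gives $\sum(|A\cap y_i|-1)\le m-2$. Hence $(m-1,y)\notin hA^C$. $\square$

For a tuple $M=(M_1,\dots,M_N)$ of integers $M_s\ge2$, let $G_M=\mathbb Z_{M_1}\times\dots\times\mathbb Z_{M_N}$, with unit vectors $e_1,\dots,e_N$. We regard the coordinate $x_s$ of $x\in G_M$ as an integer in $[0,M_s-1]$. A *down-set* is a subset of $G_M$ that is closed under decreasing coordinates.

**LEMMA 2.5.** *Let $A\subset G$ and $hA\ne G$. Let $g_1,\dots,g_N\in A-A$ generate $G$, put $G_s=\langle g_1,\dots,g_s\rangle$, and suppose that $M_s=[G_s:G_{s-1}]\ge2$ for all $s$. Then there are a tuple $M'$ and a set $A'\subset G_{M'}$ containing $0$ and all unit vectors such that*
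$$G_{M'}\preceq G,\qquad|A'|=|A|,\qquad hA'\ne G_{M'}.$$
*The tuple $M'$ is obtained by replacing each $M_s$ by one or more integers $\ge2$ with product $M_s$. If $G_1$ is not good for $A$, then $M_1$ is replaced by at least two integers.*

PROOF. We construct subgroups $0=H_0<H_1<\cdots$ of $G$ and sets
$$B_i\subset W_i=\mathbb Z_{M'_1}\times\dots\times\mathbb Z_{M'_i}\times G/H_i,\qquad B_0=A,$$
with the following properties:

- $W_i\preceq G$, $|B_i|=|A|$ and $hB_i\ne W_i$;
- the projection of $B_i$ to $G/H_i$ is the image $\bar A$ of $A$;
- $B_i$ is closed under decreasing any of the first $i$ coordinates, and none of these coordinates vanishes identically on $B_i$.

Suppose that $H_i\ne G$, and let $g_s$ be the first generator outside $H_i$. Consider the nontrivial subgroups of $\langle g_s+H_i\rangle$ that are generated by an element of $\bar A-\bar A$, and choose a minimal one, $C=H_{i+1}/H_i$. By minimality, $C$ is good for $B_i$ when viewed as a subgroup of $W_i$. Put $M'_{i+1}=|C|$ and $B_{i+1}=B_i^C$.

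The first property persists by (2.3) and Lemma 2.4, and the second is clear. Intersections of $B_i$ with cosets of $C$ do not get smaller when one of the first $i$ coordinates is decreased. Thus the third property persists for these coordinates. By construction, $B_{i+1}$ is closed under decreasing the new coordinate. That coordinate does not vanish identically, because $B_i$ contains $\{0\}\times\bar A$, and two distinct elements of $\bar A$ lie in one coset of $C$.

The chain $(H_i)$ passes through every $G_s$ and ends at $G$. The last set is a down-set on which no coordinate vanishes identically, so it contains $0$ and all unit vectors. Finally, if $G_1$ is not good for $A$, the first subgroup $C$ is a proper subgroup of $G_1$. $\square$

## 3. Proof of Theorem 1.1

We will show that every generating set $A\subset G$ with $0\in A$ and $hA\ne G$ satisfies
$$|A|\le s_h(G).\tag{3.1}$$
We write $\alpha=\alpha_h(G)$ and $\beta=\beta_h(G)$.

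### 3.1. The case $n_1>h$

Taking $r=1$ and $c=\lfloor(m-2)/h\rfloor$ in (1.3), we get
$$\alpha\ge\frac1m\Big\lceil\frac{m-1}h\Big\rceil\qquad\text{if }m\mid n_1\text{ and }m\ge h+2.\tag{3.2}$$
It follows that
$$s_h(G)\ge\lceil(D-1)/h\rceil\qquad\text{if }D\ge h+2.\tag{3.3}$$
Indeed, if $n_1\not\equiv1\pmod h$, then (3.2) with $m=n_1$ gives $\alpha\ge1/h$. If $n_1\equiv1\pmod h$ and $n_1<D$, take $m=n_1$ and $mu=D$ in (1.4). If $n_1=D$, use (3.2) with $m=D$.

For $h=1$ we have $2\le|A|\le D-1$, and (3.3) gives (3.1). Let $h\ge2$. Then $2A\ne G$, so $|A|\le D/2$. Take $H$ and $\bar A$ from Lemma 2.3, and put $a=|\bar A|\ge2$.

Call the nonempty intersections of $A$ with cosets of $H$ *fibres*. Since $|A+H|-|A|<|H|$, any two distinct fibres have total size greater than $|H|$. Fix $g\notin hA$. Two fibres, equal or not, of total size greater than $|H|$ add up to a full coset. Hence one of the following holds:

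(i) $\bar g\notin h\bar A$;

(ii) the only representation of $\bar g$ in $h\bar A$ is $y+\dots+y$, where $y$ is the unique element of $\bar A$ whose fibre has size at most $|H|/2$.

Suppose first that $\bar A$ is not a progression. Then $a\ge3$ and (2.2) holds. The set $(h-1)\bar A$ is disjoint from $\bar g-\bar A$ in case (i), and from $\bar g-(\bar A\setminus\{y\})$ in case (ii). So it misses at least two elements of $G/H$, and (2.2) gives $|i\bar A|\ge ia$ for $i\le h-1$ by induction.

In case (i) we obtain $ha\le|G/H|$. In case (ii) we obtain $ha\le|G/H|+1$, and also $|A|\le(a-\frac12)|H|$. In both cases $h|A|\le D$. Thus $D\ge h+2$ and $|A|\le\lfloor D/h\rfloor\le\lceil(D-1)/h\rceil$, so (3.3) applies.

Now let $\bar A$ be a progression. Its difference generates $G/H$. After translating $A$ we may assume that $G/H=\mathbb Z_m$ and $\bar A=\{0,\dots,c\}$, where $m\mid n_1$ and $1\le c\le m-2$. If $hc\le m-2$, then $|A|/D\le(c+1)/m\le\alpha$.

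Otherwise $h\bar A=\mathbb Z_m$, so (ii) holds. Uniqueness of the representation forces $y$ to be an endpoint of $\bar A$. Replacing $A$ by a translate of $-A$ if necessary, we may assume that $y=0$. Uniqueness then rules out $hc\ge m$, so $hc=m-1$.

The fibre $B=A\cap H$ satisfies $hB\ne H$. By Lemma 2.2, there is a divisor $u\ge2$ of $|H|$ with $|B|\le\lceil(u-1)/h\rceil\,|H|/u$. Therefore
$$\frac{|A|}D\le\frac{cu+\lceil(u-1)/h\rceil}{mu}=\frac1{mu}\Big\lceil\frac{mu-1}h\Big\rceil\le\beta.$$
This proves (3.1) for $n_1>h$.

### 3.2. The structure of compressed sets

**LEMMA 3.1.** *Let $A$ generate $G$, with $0\in A$ and $hA\ne G$. There are a group*
$$G'=K\times\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_k}\preceq G\qquad(k\ge0,\ m_i\ge2)$$
*of order $D$ and sets $A_0,\dots,A_k$, with $0\in A_i\subset A_0\subset K$, such that:*

(a) $|A|=|A_0|+\dots+|A_k|$;

(b) *if $j=h-\sum_{i=1}^k(m_i-1)\ge0$, then $jA_0+\sum_{i=1}^k(m_i-1)A_i\ne K$;*

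(c) *if $Q$ is a quotient of $K$ of exponent $m\ge2$, then each element of $Q$ is a sum of $\max\{m-1,2\}$ elements of the image of $A_0$.*

PROOF. A *model* is a pair $(M,B)$ such that $2\le M_1\le\dots\le M_N$, the group $G_M\preceq G$ has order $D$, and
$$\{0,e_1,\dots,e_N\}\subset B\subset G_M,\qquad|B|=|A|,\qquad hB\ne G_M.$$
Models exist by Lemma 2.5. Choose one with $N$ maximal and, subject to this, with $\sum M_s$ maximal. Subject to both conditions, let $(\sigma_N,\dots,\sigma_1)$ be lexicographically minimal, where $\sigma_s=\sum_{x\in B}x_s$.

*Step 1. If $s<t$ and $\gcd(M_s,M_t)>1$, then $M_s\mid M_t$.*

Apply Lemma 2.5 to $B$ with the generators $e_s-e_t$, $e_t$, followed by the remaining unit vectors. The first two indices are $\operatorname{lcm}(M_s,M_t)$ and $\gcd(M_s,M_t)$. If $M_s\nmid M_t$, their sum exceeds $M_s+M_t$. The new model would then have larger $N$, or the same $N$ and a larger sum.

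*Step 2. The set $B$ is a down-set. Moreover, with $L_t=\langle e_s:\ s<t,\ M_s\mid M_t\rangle$,*
$$x\in B,\quad x_t\ge1,\quad v\in B\cap L_t\quad\Longrightarrow\quad x-e_t+v\in B.\tag{3.4}$$

Let $v\in B\cap L_t$. The subgroup $C=\langle e_t-v\rangle$ has order $M_t$ and is a complement to $\{y:y_t=0\}$. Suppose that $C$ is good for $B$. By Lemma 2.4, the set
$$B'=\{y+i(e_t-v):\ y_t=0,\ 0\le i<|B\cap(y+C)|\}$$
satisfies $hB'\ne G_M$. It contains $0$ and all $e_s$ with $s\ne t$. It also contains $e_t$, because $v$ and $e_t$ both lie in $B\cap(v+C)$. So $(M,B')$ is a model. Passing to $B'$ preserves $\sigma_{t+1},\dots,\sigma_N$, and it decreases $\sigma_t$ unless $B'=B$. Hence $B'=B$, which gives (3.4) for this $v$.

It remains to check that $C$ is good. For $v=0$ this follows from Lemma 2.5, applied to the unit vectors with $g_1=e_t$, and the maximality of $N$. Consequently $B$ is a down-set. If $c_t=\max_{x\in B}x_t$, then $e_t,\dots,c_te_t\in B$, so $1,\dots,c_t$ are coprime to $M_t$. For general $v$, a nonzero element $i(e_t-v)$ of $B-B$ has $i$ congruent to one of $\pm1,\dots,\pm c_t$ modulo $M_t$. It therefore generates $C$. This completes Step 2.

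Put $T=(M_1-1,\dots,M_N-1)$. Since $B$ is a down-set and $hB\ne G_M$,
$$\text{no }h\text{ elements of }B,\text{ added in }\mathbb Z^N,\text{ have sum}\ \ge T\text{ coordinatewise}.\tag{3.5}$$
Conversely, any subset of $G_M$ with property (3.5) omits $T$ from its $h$-fold sumset. Call an index $s$ *thin* if $c_s=1$ and *thick* if $c_s\ge2$.

*Step 3. Let $s<t$ be thin. If $x\in B$, $x_s=0$ and $x_t=1$, then $x-e_t+e_s\in B$. If $M_s\ge3$, then $e_s+e_t\notin B$.*

We use a variant of shifting from extremal set theory. Read the intersections of $B$ with cosets of $\langle e_s,e_t\rangle$ in the coordinates $s,t$, and call them *slices*. A nonempty slice is the point $\{0\}$, a segment $\{0,e_s\}$ or $\{0,e_t\}$, the triangle $\{0,e_s,e_t\}$, or the square $\{0,e_s,e_t,e_s+e_t\}$. Form $B'$ by replacing each segment $\{0,e_t\}$ by $\{0,e_s\}$ and, if $M_s\ge3$, each square by $\{0,e_s,2e_s,e_t\}$.

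Suppose that $h$ elements of $B'$ have sum $\ge T$ in $\mathbb Z^N$. Among the $h$ corresponding slices of $B$, counted with multiplicity, let there be $a_s$ segments $\{0,e_s\}$, $a_t$ segments $\{0,e_t\}$, $\tau$ triangles and $w$ squares. Then
$$\tau+w\ge T_t\ge T_s,\qquad a_s+a_t+\tau+2w\ge T_s+T_t.$$
These inequalities imply
$$(T_s-a_s-w)^++(T_t-a_t-w)^+\le\tau.$$
Choose the top element of each point, segment and square, and a suitable one of $e_s,e_t$ in each triangle. We obtain $h$ elements of $B$ that contradict (3.5).

Thus $(M,B')$ is a model. As in Step 2, the minimality of $(\sigma_N,\dots,\sigma_1)$ forces $B'=B$. This proves Step 3.

*Step 4. The decomposition.*

Let $z$ be the largest thin index such that $e_z+e_t\in B$ for some thin $t>z$, and put $z=0$ if there is none. By Step 3, $M_1=\dots=M_z=2$. Let $J$ consist of $1,\dots,z$ and all thick indices, and put $K=\langle e_s:s\in J\rangle$. Denote the remaining unit vectors by $f_1,\dots,f_k$ and their orders by $m_1,\dots,m_k$.

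The down-set $B$ contains no element whose coordinates outside $J$ sum to $2$ or more. Hence
$$B=A_0\cup(f_1+A_1)\cup\dots\cup(f_k+A_k),\qquad0\in A_i\subset A_0\subset K.$$
This gives (a), and (b) follows from $T\notin hB$.

*Step 5. Proof of* (c).

Call $t\in J$ a *root* if there is no $t'\in J$ with $t'>t$ and $M_t\mid M_{t'}$. By Step 1, distinct roots have coprime moduli. For each $s\in J$ there is therefore exactly one root $t\ge s$ with $M_s\mid M_t$. So $K$ is the direct sum, over the roots $t$, of the groups
$$K_t=(K\cap L_t)\oplus\langle e_t\rangle.$$
These groups have pairwise coprime orders. Accordingly $Q=\bigoplus Q_t$, where $Q_t$ is the image of $K_t$, and $m$ is the product of the exponents $\varepsilon_t$ of the $Q_t$.

Let $t$ be a thick root. By (3.4) with $x=2e_t$, we have $e_t+v\in B$ for all $v\in B\cap L_t$. A second use of (3.4) shows that $B\cap L_t$ is closed under addition. It contains the generators of $L_t$, so $L_t\cup(e_t+L_t)\subset B$. Each element of $Q_t$ is the image of some $v+ie_t$ with $v\in K\cap L_t$ and $0\le i<\varepsilon_t$. Hence it is a sum of at most $\varepsilon_t-1$ elements of the image of $A_0$.

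The only possible thin root is $z$. Take a thin $t>z$ with $e_z+e_t\in B$. For each $s<z$, Step 3 gives $e_z+e_s\in B$. By (3.4), $B\cap L_z$ is then invariant under adding $e_s$. Thus $L_z\subset B$, and each element of $K_z$ is a sum of two elements of $A_0$.

Let $m'$ be the product of the $\varepsilon_t$ over the thick roots. Together these roots need at most $\sum(\varepsilon_t-1)\le m'-1$ summands. If no thin root contributes to $Q$, then $m=m'$ and we are done. Otherwise $m=2m'$, and $m'+1\le\max\{m-1,2\}$ summands suffice. $\square$

### 3.3. Three numerical lemmas

In this subsection and the next we assume that $n_1\le h$.

A *pyramid* is a list of integers $(m_0,\dots,m_k;c)$, with $k\ge0$, $m_i\ge2$ and $1\le c<m_0$, such that
$$\mathbb Z_{m_0}\times\dots\times\mathbb Z_{m_k}\preceq G\qquad\text{and}\qquad jc\le m_0-2,\quad\text{where }j=h-\sum_{i=1}^k(m_i-1).$$
Its *density* is $(k+1+c)/(m_0\cdots m_k)$.

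The condition $jc\le m_0-2$ is the inequality in (1.3), with $m_0$ in the role of $m_r$. For $c=1$ it is symmetric in $m_0,\dots,m_k$. Since $m_0\le n_1\le h$, every pyramid has $k\ge1$.

**LEMMA 3.2.** *Every pyramid has density at most $\alpha$.*

PROOF. There are finitely many pyramids. Choose one with maximal density, then with $k$ minimal, then with $\sum m_i$ maximal. If $c=1$, arrange that $m_0$ is the smallest entry.

We have $j\ge0$. Otherwise $(m_1,\dots,m_k;1)$ would be a shorter pyramid, and its density would be no smaller because $(k+1)m_0\ge k+1+c$.

An *exchange* replaces two entries $x,y$ by positive integers $X,Y$ with $XY=xy$, in such a way that the product of the cyclic groups is still $\preceq G$. We claim that
$$X\le j+m_i\quad\text{for every exchange }(m_0,m_i)\to(X,Y).\tag{3.6}$$

Suppose not. Then $j'=j+m_i-1$ satisfies $1\le j'\le X-2$. Delete $m_i$, replace $m_0$ by $X$, and replace $c$ by $c'=\lfloor(X-2)/j'\rfloor$. The result is a shorter pyramid, so $k\ge2$. For a contradiction, it suffices to show that $Y(k+c')\ge k+1+c$.

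First, $(c+1)j'\le XY-2$. For $j=0$ this follows from $c+1\le m_0$. For $j\ge1$ it follows from $m_0\ge cj+2$ and
$$(cj+2)m_i-2-(c+1)j'=(m_i-1)(c(j-1)+1)-j\ge0.$$
If $Y=1$, we get $c'\ge c+1$, as required. If $Y\ge2$, then $(c'+1)j'\ge X-1$ gives
$$Y(c'+2)j'\ge XY+Y(j'-1)\ge(c+3)j'.$$
Hence $Y(k+c')\ge(c+3)+(k-2)$. This proves (3.6).

The trivial exchange now gives $m_0\le j+m_i$ for $i\ge1$. It follows that
$$j\le m_i-2\qquad(1\le i\le k).\tag{3.7}$$
For $c\ge2$ this uses $2j+2\le m_0$, and for $c=1$ it uses $j+2\le m_0\le m_i$.

Next we show that *no exchange has $X\ge2\max\{x,y\}$*. For exchanges involving $m_0$, this follows from (3.6) and (3.7). Consider such an exchange of two other entries, so that $k\ge2$. If $Y\ge2$, it produces a pyramid with the same density and length and a larger sum. If $Y=1$, it increases $\sum_{i\ge1}(m_i-1)$ by $(x-1)(y-1)>j$. Deleting $m_0$ and $Y$ and taking $c=1$ then gives a shorter pyramid of density $k/(m_1\cdots m_k)$. This density is no smaller, since $km_0\ge k+m_0\ge k+1+c$. Both cases contradict our choice.

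In particular, the exchange $(x,y)\to(\operatorname{lcm}(x,y),\gcd(x,y))$ shows that of any two entries one divides the other. Since $m_0\le j+m_i<2m_i$, the entry $m_0$ divides all the others. Rename it $m_{k+1}$, and order the entries so that $m_{k+1}\mid m_k\mid\dots\mid m_1$. It remains to prove that $m_i\mid n_i$ for all $i$.

For a prime $p$, let $\mu_i$ and $\lambda_i$ be the exponents of $p$ in $m_i$ and $n_i$. The relation $\preceq$ says that, for every $p$,
$$\sum_i(\mu_i-a)^+\le\sum_i(\lambda_i-a)^+\qquad(a=0,1,2,\dots).\tag{3.8}$$
Suppose that $\mu_t>\lambda_t$, with $t$ minimal. Taking $a=\lambda_t$ in (3.8), we find $s<t$ with $\mu_s<\lambda_s$.

Increase $\mu_s$ by one and decrease $\mu_t$ by one. If $a$ is less than the old $\mu_t$, the left side of (3.8) is unchanged. For the other $a$, only indices $i<t$ contribute to it, and these still satisfy $\mu_i\le\lambda_i$. So $(m_s,m_t)\to(pm_s,m_t/p)$ is an exchange of the excluded kind. This contradiction shows that (1.3) holds with $r=k+1$. $\square$

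**LEMMA 3.3.** *Let $\mathbb Z_m\times\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_k}\preceq G$, with all $m_i\ge2$ and $j=h-\sum(m_i-1)\ge1$. Let integers $b_0\ge1$ and $0\le b_i\le b_0$ satisfy*
$$jb_0+\sum_{i=1}^k(m_i-1)b_i\le m-2.$$
*Then $\sum_{i=0}^k(b_i+1)\le\alpha\,mm_1\cdots m_k$.*

PROOF. Since $m\le h$, the hypotheses force $k\ge1$. We use induction on $k$. For each $i\ge1$ with $m_i-1\ge j$, add $b_i$ to $b_0$ and replace $b_i$ by $0$. This preserves the hypotheses and the sum to be estimated. If now $b_1=\dots=b_k=0$, apply Lemma 3.2 to $(m,m_1,\dots,m_k;b_0)$.

Otherwise let $b_1\ge1$ be the largest of $b_1,\dots,b_k$. Then $w=m_1-1<j$. The integer $b_0'=\lfloor(b_0+b_1)/2\rfloor$ satisfies $b_0'\ge b_1$ and $(j+w)b_0'\le jb_0+wb_1$. So the hypotheses still hold after deleting $m_1,b_1$ and replacing $b_0$ by $b_0'$. In particular $k\ge2$, and $\sigma=\sum_{i\ge2}(b_i+1)\ge1$. The induction hypothesis completes the proof, because
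$$m_1(b_0'+1+\sigma)\ge b_0+b_1+1+2\sigma\ge\sum_{i=0}^k(b_i+1).\qquad\square$$

**LEMMA 3.4.** *Let $r,m\ge2$, $u\ge1$, $w_i\ge1$ and $b_i\ge0$ be integers with $\sum_{i=1}^rw_ib_i\le mu-2$. There are integers $b_i'\ge0$ with*
$$\sum_{i=1}^r w_ib_i'\le m-2,\qquad\sum_{i=1}^r(b_i+1)\le u\sum_{i=1}^r(b_i'+1).$$
*If $b_1=\max b_i$, they can be chosen with $b_1'=\max b_i'$.*

PROOF. Write $b_i=uy_i+z_i$ with $0\le z_i<u$. If $\sum w_iy_i\le m-2$, take $b_i'=y_i$. Otherwise $\sum w_iy_i=m-1$ and $\sum z_i\le u-2$. Hence
$$\sum(b_i+1)\le u\sum y_i+u-2+r\le u\Big(\sum(y_i+1)-1\Big).$$
Now decrease one positive $y_i$ by one, with $i\ne1$ if possible, and take the resulting numbers as the $b_i'$. $\square$

### 3.4. The case $n_1\le h$

Apply Lemma 3.1 and put $\Pi=m_1\cdots m_k$. We show that $|A|/D\le\alpha$. If $j<0$, then $|A|/D\le(k+1)/\Pi$. This is the density of the pyramid $(m_1,\dots,m_k;1)$, so Lemma 3.2 applies.

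Let $j\ge0$. Let $Q$ be the quotient of $K$ by the stabiliser of the sumset in Lemma 3.1(b). Let $m\ge2$ be its exponent and $q=mu$ its order, and let $b_i+1$ be the size of the image of $A_i$ in $Q$. Then $b_i\le b_0$, and $b_0\ge1$ by Lemma 3.1(c). Lemmas 2.2 and 3.1(a) give
$$jb_0+\sum_{i=1}^k(m_i-1)b_i\le q-2,\qquad\frac{|A|}D\le\frac1{q\Pi}\sum_{i=0}^k(b_i+1).\tag{3.9}$$

We have $Q\times\prod\mathbb Z_{m_i}\preceq G$, so $m\le h$ and all $m_i\le h$. Since $0\in A_i$, the image of $jA_0$ is not all of $Q$. Thus $j<\max\{m-1,2\}$ by Lemma 3.1(c). In particular $j<h$, so $k\ge1$. There are three cases.

*Case 1: $1\le j\le m-2$.* Apply Lemma 3.4 to $b_0,\dots,b_k$ with the weights in (3.9), keeping $b_0'$ largest. If $b_0'=0$, then all $b_i'$ vanish, and we may raise $b_0'$ to $1$ because $j\le m-2$. Lemma 3.3 now gives
$$\frac{|A|}D\le\frac1{m\Pi}\sum_{i=0}^k(b_i'+1)\le\alpha.$$

*Case 2: $j=1$ and $m=2$.* By (3.9), $q\ge3$. So $Q$ contains $\mathbb Z_2^2$, and $q\ge4$. Again by (3.9),
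$$\frac{|A|}D\le\frac{q+k-1}{q\Pi}\le\frac{k+3}{4\Pi}.$$
The last number is the density of the pyramid $(2,2,m_1,\dots,m_k;1)$.

*Case 3: $j=0$.* Here $k\ge2$, since all $m_i\le h$. Apply Lemma 3.4 to $b_1,\dots,b_k$ with weights $m_i-1$, and put $b=\sum_{i\ge1}b_i'$. As $b_0+1\le q$, we get
$$\frac{|A|}D\le\frac{m+k+b}{m\Pi}.$$
For $b=0$ this is the density of the pyramid $(m,m_1,\dots,m_k;m-1)$.

For $b\ge1$, let $m_1$ be the smallest $m_i$, and put $w=m_1-1$ and $c=\lfloor(m-2)/w\rfloor\ge b$. The pyramid $(m,m_2,\dots,m_k;c)$ has density $m_1(k+c)/(m\Pi)$, and
$$m_1(k+c)=k+c+w(c+1)+w(k-1)\ge k+b+(m-1)+1.$$

In Cases 2 and 3, Lemma 3.2 gives $|A|/D\le\alpha$. This completes the proof of (3.1).

### 3.5. The bounds (1.5) and (1.6)

For $h=\Gamma(G,\nu)$ we have $|A(\Lambda)|=\nu+1>s_h(G)$. So $hA(\Lambda)=G$ by (3.1), and (2.1) gives (1.5).

To prove (1.6), we may assume that $h=\Gamma(G,\nu)-1\ge n_1$. Then $\beta_h(G)=0$ and $s_h(G)\ge\nu+1$. Take parameters in (1.3) that attain $\alpha_h(G)$, and put $P=m_1\cdots m_{r-1}\ge2^{r-1}$. Then
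$$\frac{\nu+1}D\le\frac{r+c}{m_rP}\le\frac{r+1}{2P}\le\frac{(3/2)^{r-1}}P\le P^{-1/3}.$$
Concavity of the logarithm gives $m_i-1\le(n_1-1)\log m_i/\log n_1$. Hence
$$\Gamma(G,\nu)\le\sum_{i=1}^r(m_i-1)\le(n_1-1)\Big(1+\frac{\log P}{\log n_1}\Big),$$
and (1.6) follows. $\square$

## 4. Proof of Theorems 1.2 and 1.3

Write $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_\kappa}$, with unit vectors $e_1,\dots,e_\kappa$.

**LEMMA 4.1.** *If $s_h(G)>0$, there is a set $A\subset G$ with $\{0,e_1,\dots,e_\kappa\}\subset A$, $|A|=s_h(G)$ and $hA\ne G$.*

PROOF. Given parameters satisfying (1.3), let $\pi:G\to\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_r}$ reduce the first $r$ coordinates and discard the others. Put
$$A=\{0,e_1,\dots,e_{r-1},e_r,2e_r,\dots,ce_r\}+\ker\pi.$$
This set contains all unit vectors and has $(r+c)D/(m_1\cdots m_r)$ elements. An element of $\pi^{-1}(-1,\dots,-1)$ needs at least
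$$\sum_{i<r}(m_i-1)+\lceil(m_r-1)/c\rceil>h$$
summands from $A$.

Given parameters satisfying (1.4), put $c=(m-1)/h$. Let $\pi:G\to\mathbb Z_m$ reduce the first coordinate and discard the others. The group $H=\ker\pi$ has a quotient $U=\prod\mathbb Z_{u_i}$ of order $u$. The map $f(x)=\sum_i x_iu_1\cdots u_{i-1}$ is a bijection from $U$ to $\{0,\dots,u-1\}$, and $f(x+y)\le f(x)+f(y)$.

Let $B\subset H$ be the preimage of $\{x\in U:f(x)\le\lfloor(u-2)/h\rfloor\}$. Then $0\in B$, $hB\ne H$ and $|B|=\lceil(u-1)/h\rceil\,|H|/u$. Put
$$A=\pi^{-1}(\{0,\dots,c-1\})\cup(ce_1+B).$$
This set contains $0$ and all unit vectors, and
$$|A|=c|H|+|B|=\frac D{mu}\Big\lceil\frac{mu-1}h\Big\rceil.$$
Since $hc=m-1$, the part of $hA$ lying over $m-1$ is $hce_1+hB$, which is not a full coset of $H$. So $hA\ne G$.

One of the two constructions attains $s_h(G)$. $\square$

Theorem 1.3 follows from (3.1) and Lemma 4.1.

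To prove Theorem 1.2, put $h=\Gamma(G,\nu)-1$. If $h\ge1$, then $s_h(G)\ge\nu+1$, and we take $A$ from Lemma 4.1. If $h=0$, we take $A=G$. In both cases $hA\ne G$.

Choose distinct nonzero elements $a_1,\dots,a_\nu\in A$ that include $e_1,\dots,e_\kappa$, and put $a_i=a_1$ for $\nu<i\le d$. The lattice
$$\Lambda=\{\mathbf x\in\mathbb Z^d:\ x_1a_1+\dots+x_da_d=0\}$$
has $\mathbb Z^d/\Lambda\cong G$ and $\nu(\Lambda)=\nu$. By (2.1), $\operatorname{gap}(\Lambda,\mathbf 1)\ge h+1=\Gamma(G,\nu)$. Theorem 1.1 gives the reverse inequality. $\square$
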